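# Electrostatic Field Matching from a Single Volume Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Electrostatic Field Matching (EFM) theorem of Kolesov, Manukhov, Palyulin and Korotin. The theorem says that a randomized motion along the field lines of a capacitor carries the distribution on one plate to the distribution on the other. Our proof rests on one inequality: the total time that field lines spend in a set, weighted by their flux, is at most the volume of the set. One test function in this inequality shows that the lines land, and a second shows where they land. The theorem then follows by adding densities. The proof covers all compactly supported densities in every dimension, with no continuity or boundedness assumption.

## 1. Introduction

A central problem of generative modeling is to transport one probability distribution to another. Electrostatic models do this by treating probability as charge.

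**Poisson Flow Generative Models** (Xu et al., 2022; 2023) put the data on one charged hyperplane and follow the field lines that join it to a distant, simple distribution.

**Electrostatic Field Matching** (Kolesov et al., 2025) uses two oppositely charged hyperplanes, so both distributions can be prescribed. A sample may leave the first plate on either side, and it may cross the second plate before it stops. Theorem 3.1 of that paper states that, if these two choices are suitably randomized, the endpoint has the target distribution.

The original justification follows infinitesimal stream tubes through successive crossings of the plates and counts the sample points in them. It comprises eight lemmas, a corollary and a final argument in eleven steps.

**Contributions.** We prove the theorem with three lemmas. The first checks that the limit in the definition of the map exists. The second is the volume inequality. The third deduces that, in each of the three regions cut out by the plates, incoming flux is carried to outgoing flux. The argument needs no stream tubes, sample counts, multipole expansion, or study of closed loops or zeros of the field. We also never have to show that a line arriving at the target came from the source.

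## 2. Background and Related Works

### 2.1. The field of a capacitor

Let $D\ge1$ and $L>0$. Let $\mathbb P,\mathbb Q\in L^1(\mathbb R^D)$ be probability densities with compact support. Points of $\mathbb R^{D+1}$ are written $y=(x,z)$, and the *plates* are the hyperplanes $z=0$ and $z=L$. We put $[a]_\pm=\max(\pm a,0)$, so that $a=[a]_+-[a]_-$.

**The field.** Let $S_D$ be the area of the unit sphere in $\mathbb R^{D+1}$, and let $G(y)=y/(S_D|y|^{D+1})$. The field is

$$
\mathbf E(y)=\int G\big(y-(x,0)\big)\,\mathbb P(x)\,dx-\int G\big(y-(x,L)\big)\,\mathbb Q(x)\,dx. \tag{1}
$$

Off the plates it is smooth and divergence-free, and its components are harmonic. It is bounded on the set of points at distance at least $\varepsilon>0$ from the plates. It is locally integrable on all of $\mathbb R^{D+1}$, because $G$ is. A *field line* is a solution of $\dot\gamma=\mathbf E(\gamma)$.

**Decay.** By the mean value theorem, each integral in (1) equals $G(y)+O(|y|^{-D-1})$ at infinity. Hence there are constants $C,R$ such that

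$$
|\mathbf E(y)|\le C|y|^{-D-1}\qquad\text{for }|y|\ge R. \tag{2}
$$

**The normal component.** The Poisson kernel $K_h(x)=\frac{2}{S_D}\,h\,(|x|^2+h^2)^{-(D+1)/2}$, $h>0$, is a probability density on $\mathbb R^D$. The last coordinate of (1) reads

$$
E_z(\cdot,z)=\tfrac12\operatorname{sgn}(z)\,K_{|z|}*\mathbb P-\tfrac12\operatorname{sgn}(z-L)\,K_{|z-L|}*\mathbb Q. \tag{3}
$$

The kernels $K_h$ form an approximate identity and depend continuously on $h$ in $L^1$. So the one-sided limits $u^\pm=E_z(\cdot,0\pm)$ and $v^\pm=E_z(\cdot,L\pm)$ exist in $L^1(\mathbb R^D)$:

$$
u^\pm=\tfrac12\,(K_L*\mathbb Q\pm\mathbb P),\qquad v^\pm=\tfrac12\,(K_L*\mathbb P\mp\mathbb Q). \tag{4}
$$

In particular $u^+>0$, $v^->0$, and

$$
u^+-u^-=\mathbb P,\qquad v^--v^+=\mathbb Q. \tag{5}
$$

**Inflow and outflow.** Let $\Omega$ be one of the three open regions into which the plates divide space. For $w\in\partial\Omega$, let $n$ be the inward unit normal and put $f_s(w)=\mathbf E(w+sn)\cdot n$ for $0<s<L/2$. Let $f$ be the $L^1$ limit of $f_s$ as $s\to0$. We call $[f]_+$ the *inflow* and $[f]_-$ the *outflow*.

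| Region | Inflow | Outflow |
|---|---|---|
| $\Omega_1=\{z<0\}$ | $[u^-]_-$ on $z=0$ | $[u^-]_+$ on $z=0$ |
| $\Omega_2=\{0<z<L\}$ | $u^+$ on $z=0$ | $v^-$ on $z=L$ |
| $\Omega_3=\{z>L\}$ | $[v^+]_+$ on $z=L$ | $[v^+]_-$ on $z=L$ |

By (4), $\int u^-=\int v^+=0$ and $\int u^+=\int v^-=1$. Thus in each region

$$
f_s\to f\ \text{ in }L^1(\partial\Omega),\qquad \int_{\partial\Omega}[f]_+\,dw=\int_{\partial\Omega}[f]_-\,dw. \tag{6}
$$

**Pointwise boundary values.** A function has a *nontangential limit* at $w$ if it tends to a finite value as $y\to w$ within every cone $|y-w|<A\,(y-w)\cdot n$. We use two classical facts about a half-space (Stein, 1961; Stein, 1970, Ch. VII; Axler et al., 2001, Ch. 7).

1. The Poisson integral of a finite positive measure has a nontangential limit almost everywhere, equal to the density of its absolutely continuous part.
2. If the normal component of a smooth, divergence-free and curl-free field has nontangential limits almost everywhere, then so do the other components.

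Apply them to each of the two terms in (1). They show that $\mathbf E$ has a nontangential limit from $\Omega$ at almost every $w\in\partial\Omega$, with normal component $f(w)$. We call such a point an *entry point* if $f(w)>0$. These facts serve only to start a field line on a plate whose density is rough. They say nothing about where the line goes.

### 2.2. Earlier transfer arguments

**Field matching.** The map, the theorem and the idea of combining flux conservation with the jumps (5) are due to Kolesov et al. (2025). The addition of densities in our Appendix B is an integrated form of their flux balance. Their proof takes the starting limit for granted and does not discuss lines that tend to a zero of the field. Manukhov et al. (2025) extend the theorem to more general interaction fields, again on the basis of flux conservation in stream tubes. Shlenskii et al. (2026) identify forward-only fields with flow matching and show that EFM lies outside that class. The Poisson kernel in (3) appears as a perturbation kernel in Xu et al. (2023).

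**Autonomous transport.** Lee et al. (2026) prove a Coulomb transport theorem for a smooth positive source density on the whole space and a target on a manifold of codimension at least two. They rule out trapping and escape separately and then balance the flux over basins of attraction. Their result does not cover a capacitor, where both charges lie in hyperplanes and lines can pass through the target. Basins of the Coulomb flow are also the subject of gravitational allocation (Chatterjee et al., 2010).

**Classical tools.** The identity "volume = flux × time" behind Lemma A.2 is the standard formula for integration along characteristics; see Arlotti et al. (2009) for Lipschitz fields. The estimate in Lemma A.1 is the one in Nagumo's (1926) uniqueness criterion. What we add is the observation that one side of the volume identity, which survives passage to a rough boundary, is enough for the whole theorem.

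## 3. The Electrostatic Field Matching Theorem

In §3.1 we explain the idea of the proof. In §3.2 we define the map and state the theorem.

### 3.1. Intuitive explanation of the proof

Think of $\mathbf E$ as the velocity of an incompressible fluid entering a region $\Omega$. The fluid that has entered cannot occupy more room than there is.

By (2), a particle moves only a distance $O(t^{1/(D+2)})$ in a long time $t$. The room available to it is therefore $O(t^{(D+1)/(D+2)})=o(t)$. A stream of positive flux that never left would need room proportional to $t$, so almost every particle leaves.

Applied to a thin layer along $\partial\Omega$, the same principle shows that the landing density is at most the outflow. Total inflow and total outflow agree, so the landing density equals the outflow.

### 3.2. Formal statement

For an entry point $w$ of $\Omega$, let $\gamma_w$ be the limit as $\varepsilon\to0^+$ of the field lines started at $w+\varepsilon n$. Let $H(w)\in\partial\Omega$ be the point where $\gamma_w$ next meets a plate. Appendix A shows that both exist almost everywhere. We write $H_1,H_2,H_3$ for these maps in $\Omega_1,\Omega_2,\Omega_3$, and identify each plate with $\mathbb R^D$. A line that passes through a plate at $w$ continues as the line $\gamma_w$ of the next region.

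The starting and stopping probabilities of Kolesov et al. (2025) are

$$
\mu=\begin{cases}1,&u^-\ge0,\\[2pt] \dfrac{u^+}{u^++|u^-|},&u^-<0,\end{cases}
\qquad
\nu=\begin{cases}1,&v^+\le0,\\[2pt] \dfrac{v^--v^+}{v^-},&v^+>0.\end{cases} \tag{7}
$$

The **forward map** crosses the gap to $x_F=H_2(x)$. It either stops there or follows the line beyond the second plate until it returns. The **backward map** first follows the line through $z<0$ back to the first plate, and then proceeds in the same way:

$$
T_F(x)=\begin{cases}x_F&\text{with probability }\nu(x_F),\\ H_3(x_F)&\text{with probability }1-\nu(x_F),\end{cases}
\qquad T_B(x)=T_F(H_1(x)). \tag{8}
$$

With independent random choices, the full map is

$$
T(x)=\begin{cases}T_F(x)&\text{with probability }\mu(x),\\ T_B(x)&\text{with probability }1-\mu(x).\end{cases} \tag{9}
$$

**Theorem 3.1 (Electrostatic Field Matching).** *Let $\mathbb P$ and $\mathbb Q$ be compactly supported probability densities on $\mathbb R^D$, and let $x^+\sim\mathbb P$. Then $T(x^+)$ is defined almost surely, and $T(x^+)\sim\mathbb Q$.*

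By the strong law of large numbers, the empirical distribution of independently transported samples then converges to $\mathbb Q$ almost surely. This is the form in which the original proof states its conclusion. Appendix A contains the three lemmas, and Appendix B derives the theorem from them.

## 4. Limitations

**Singular distributions.** As in the original paper, the charges are given by densities. For the target this is only a convenience: the same proof works for any compactly supported probability measure $\mathbb Q$. For the source the assumption cannot simply be dropped, because the statement fails for a point mass. Both claims are proved in Appendix C.

**Exact dynamics.** The theorem concerns the exact field and the full rule (9). It gives no error bound for a learned field, or for a sampler that always starts forward and stops at the first crossing.

## A. Properties of the field lines in one region

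Fix $\Omega\in\{\Omega_1,\Omega_2,\Omega_3\}$. For $0<\varepsilon<L/2$ and $f_\varepsilon(w)>0$, let $\gamma_w^\varepsilon$ be the field line with $\gamma_w^\varepsilon(0)=w+\varepsilon n$. Let $\tau_\varepsilon(w)\in(0,\infty]$ be the first positive time at which its distance from $\partial\Omega$ is again $\varepsilon$. The line exists until then, because the field along it is smooth and bounded.

**Lemma A.1 (The starting limit exists).** *For every entry point $w$ there is a field line $\gamma_w:(0,\tau(w))\to\Omega$, maximal in $\Omega$, with $\gamma_w(0+)=w$. For each $0<t<\tau(w)$,*

$$
t<\tau_\varepsilon(w)\ \text{ for all small }\varepsilon,\qquad \lim_{\varepsilon\to0}\gamma^\varepsilon_w(t)=\gamma_w(t). \tag{10}
$$

*Proof.* Take $w$ as the origin. Let $e$ be the nontangential limit of $\mathbf E$, let $c=e\cdot n>0$, and let $B$ be the closed ball with center $e$ and radius $c/2$. Choose $A$ so large that the open convex cone $\{|y|<A\,y\cdot n\}$ contains $n$ and $B$.

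For $y$ in this cone, the ball of radius $(y\cdot n)/2$ about $y$ lies in a fixed wider cone. The interior gradient estimate for the harmonic function $\mathbf E-e$ on that ball gives $(y\cdot n)\|\nabla\mathbf E(y)\|\to0$ as $y\to0$. Hence, for some $r\in(0,L/2)$,

$$
\mathbf E(y)\in B,\quad \|\nabla \mathbf E(y)\|\le\frac{c}{4\,y\cdot n}\qquad\text{on }\Gamma=\{|y|<A\,y\cdot n,\ y\cdot n<r\}. \tag{11}
$$

Put $t_0=r/(3c)$ and let $\varepsilon<\min(r/2,t_0)$. While the line stays in $\Gamma$ we have $\gamma^\varepsilon_w(t)\in\varepsilon n+tB$. For $0\le t\le t_0$ these balls form a compact subset of $\Gamma$. So the line stays in $\Gamma$ up to time $t_0$, and $\gamma^\varepsilon_w(t)\cdot n\ge\varepsilon+ct/2$.

For $\varepsilon'<\varepsilon$, put $d(t)=|\gamma_w^\varepsilon(t)-\gamma_w^{\varepsilon'}(t)|$. On $[0,\varepsilon]$ we have $d\le(1+c)\varepsilon$, since $B$ has diameter $c$. On $[\varepsilon,t_0]$, convexity of $\Gamma$ and (11) give $\dot d\le d/(2t)$, so $d(t)/\sqrt t$ does not increase. Therefore

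$$
d\le(1+c)\sqrt{\varepsilon t_0}\quad\text{on }[0,t_0].
$$

The lines thus converge uniformly on $[0,t_0]$. The limit satisfies $\gamma_w(t)\in tB$, so it starts at $w$ and is a field line in $\Omega$ for $t>0$. Extend it maximally. We have proved (10) for $t\le t_0$, and continuous dependence on initial data gives it for $t_0<t<\tau(w)$. ∎

**Remark.** The same estimate with $\varepsilon'=0$ shows that $\gamma_w$ is the only field line leaving $w$ nontangentially into $\Omega$. The objects $\gamma_w(t)$, $\tau(w)$ and $H(w)$ are measurable, since they are obtained by pointwise limits from the smooth flow in $\Omega$ and its lower semicontinuous lifetime.

**Lemma A.2 (The volume inequality).** *For every lower semicontinuous $g:\Omega\to[0,\infty)$,*

$$
\int_{\partial\Omega}[f(w)]_+\int_0^{\tau(w)}g(\gamma_w(t))\,dt\,dw\ \le\ \int_\Omega g(y)\,dy. \tag{12}
$$

*Proof.* Consider the smooth map $\Psi(w,t)=\gamma^\varepsilon_w(t)$ on the open set $\{f_\varepsilon(w)>0,\ 0<t<\tau_\varepsilon(w)\}$. It is injective: we recover $w$ and $t$ by running the line backward from $\Psi(w,t)$ until its distance from $\partial\Omega$ first equals $\varepsilon$.

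At $t=0$ the Jacobian determinant of $\Psi$ has absolute value $\mathbf E(w+\varepsilon n)\cdot n=f_\varepsilon(w)$. It is constant in $t$ by Liouville's formula, since $\operatorname{div}\mathbf E=0$. A change of variables gives

$$
\int_{\partial\Omega}[f_\varepsilon(w)]_+\int_0^{\tau_\varepsilon(w)}g(\gamma^\varepsilon_w(t))\,dt\,dw=\int_{\operatorname{im}\Psi}g\,dy\le\int_\Omega g\,dy.
$$

At entry points we have $f_\varepsilon(w)\to f(w)$ and (10). Fatou's lemma, as $\varepsilon\to0$, gives (12). ∎

**Lemma A.3 (Inflow is carried to outflow).** *For almost every entry point $w$, the time $\tau(w)$ is finite, and $H(w)=\lim_{t\uparrow\tau(w)}\gamma_w(t)$ exists and lies in $\partial\Omega$. The map $H$ pushes the measure $[f]_+\,dw$ forward to $[f]_-\,dw$.*

*Proof.*

**1. The lines land.** Take

$$
g(y)=\frac{1+|\mathbf E(y)|}{1+|y|^{D+2}}.
$$

This function is integrable on $\mathbb R^{D+1}$, because $\mathbf E$ is locally integrable and bounded at infinity. By (12), its integral along $\gamma_w$ is finite for almost every entry point $w$.

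By (2), $\frac{d}{dt}|\gamma_w|^{D+2}\le(D+2)C$ whenever $|\gamma_w|\ge R$. So $1+|\gamma_w(t)|^{D+2}\le C_w(1+t)$ for some constant $C_w$, and consequently

$$
\int_0^{\tau(w)}\frac{1+|\dot\gamma_w(t)|}{1+t}\,dt<\infty .
$$

Since $\int_0^\infty dt/(1+t)=\infty$, the time $\tau(w)$ is finite. The same bound then shows that $\gamma_w$ has finite length, so it has an endpoint $H(w)$. By maximality, $H(w)\in\partial\Omega$.

**2. The landing measure is at most the outflow.** Let $\varphi:\partial\Omega\to[0,1]$ be continuous, and let $0<\delta<L/2$. Define

$$
g_\delta(p+sn)=\frac1\delta\,\varphi(p)\,[f_s(p)]_-\qquad(p\in\partial\Omega,\ 0<s<\delta),
$$

and put $g_\delta=0$ elsewhere in $\Omega$. This function is lower semicontinuous.

Near its endpoint, write a landing line as $\gamma_w(t)=p(t)+s(t)n$, so that $\dot s=f_s(p)$. For small $\delta$, consider the arc after the last time at which $s=\delta$. Along this arc $s$ goes from $\delta$ to $0$, so $\int[\dot s]_-\,dt\ge\delta$. The arc shrinks to $H(w)$ as $\delta\to0$. Hence

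$$
\liminf_{\delta\to0}\int_0^{\tau(w)}g_\delta(\gamma_w(t))\,dt\ \ge\ \varphi(H(w)).
$$

Fatou's lemma, (12) and the $L^1$ convergence in (6) now give

$$
\int\varphi(H(w))\,[f(w)]_+\,dw\ \le\ \liminf_{\delta\to0}\frac1\delta\int_0^\delta\!\!\int\varphi\,[f_s]_-\,dp\,ds\ =\ \int\varphi\,[f]_-\,dp. \tag{13}
$$

**3. Equality.** Add the inequalities (13) for $\varphi$ and for $1-\varphi$. The sum reads $\int[f]_+\le\int[f]_-$, which is an equality by (6). So (13) is an equality for every $\varphi$. ∎

## B. Proof of the Electrostatic Field Matching theorem

**Theorem 3.1 (restated).** *If $\mathbb P,\mathbb Q$ are compactly supported probability densities and $x^+\sim\mathbb P$, then $T(x^+)$ is defined almost surely and has distribution $\mathbb Q$.*

*Proof.* By (5) and (7),

$$
(1-\mu)\,\mathbb P=[u^-]_-,\qquad (1-\nu)\,v^-=[v^+]_+ . \tag{14}
$$

We follow the mass through the three regions, applying Lemma A.3 in each.

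1. The mass that starts backward has density $[u^-]_-$, the inflow of $\Omega_1$. It returns to the first plate with density $[u^-]_+$.

2. Together with the mass that starts forward, the density entering the gap is
$$
\mathbb P-[u^-]_-+[u^-]_+=\mathbb P+u^-=u^+ .
$$
This is the inflow of $\Omega_2$, so the mass reaches the second plate with density $v^-$.

3. The part that does not stop there has density $[v^+]_+$, the inflow of $\Omega_3$. It returns with density $[v^+]_-$.

Each $H_i$ is applied to exactly the inflow of $\Omega_i$, so $T(x^+)$ is defined almost surely. Its density is

$$
v^--[v^+]_++[v^+]_-=v^--v^+=\mathbb Q. \qquad ∎
$$

## C. Extended discussion of singular distributions

Nothing in this appendix is needed for Theorem 3.1.

### C.1. The target may be any compactly supported measure

Keep the density $\mathbb P$, and write $\mathbb Q=q\,dx+\sigma$ with $\sigma$ singular. Define $u^\pm$, $v^\pm$ and $f$ as pointwise limits. Then (4) holds almost everywhere, with $q$ in place of $\mathbb Q$ in the formula for $v^\pm$. Lemmas A.1 and A.2, step 1 of Lemma A.3, and everything in $\Omega_1$ are unchanged.

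On either side of the plate $z=L$, formula (3) gives $f_s=h_s-\frac12K_s*\sigma$, where $h_s\to f$ in $L^1$. Thus $[f_s]_-\le[h_s]_-+\frac12K_s*\sigma$. Since $K_s*\sigma\to\sigma$ weakly, the left side of (13) is at most $\int\varphi[f]_-+\frac12\int\varphi\,d\sigma$.

In $\Omega_2$ and $\Omega_3$, formula (4) now gives $\int[f]_+=\int[f]_-+\frac12\sigma(\mathbb R^D)$. Step 3 therefore shows that $H_2$ and $H_3$ each push their inflow to $[f]_-\,dw+\frac12\sigma$.

For $\sigma$-almost every $x$,

$$
K_s*\sigma(x)\ \ge\ c_D\,s^{-D}\,\sigma(\{x':|x'-x|<s\})\longrightarrow\infty\qquad(s\to0),
$$

where $c_D>0$. The divergence holds because a singular measure has infinite symmetric derivative almost everywhere with respect to itself (Rudin, 1987, Theorem 7.15). At such points $v^+=-\infty$, so $\nu=1$, and all singular mass stops on arrival. The computation in Appendix B then gives the law $q\,dx+\frac12\sigma+\frac12\sigma=\mathbb Q$.

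### C.2. The source may not be an arbitrary measure

Let $\mathbb P$ be the unit mass at $0$, and let $\mathbb Q$ be uniform on the unit ball. The configuration is invariant under $x\mapsto-x$, so a field line started on the $z$-axis stays on it. This applies to every line used to construct $T(0)$. Whatever values are assigned to $\mu$ and $\nu$, we get $T(0)=0$ whenever $T(0)$ is defined. Its distribution is therefore not $\mathbb Q$.
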